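\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{\bf The Sample Complexity of Group Variable Selection and the Price of the Variational Spike-and-Slab Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

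\begin{abstract}
We study the selection of $s$ relevant groups among $G$ groups of size $m\gg\log G$ in linear regression with a Gaussian design. We first find the minimal sample size, with its exact constant. At a fixed signal-to-noise ratio it is of order $s\sqrt{m\log(G/s)}$, far below the number $sm$ of nonzero coefficients. We then determine what the mean-field spike-and-slab method of Lin, Ge and Liu selects when $n\ll sm$. Under a correctly specified prior, the exact posterior concentrates on the true model while its variational approximation retains a vanishing fraction of the relevant groups. No Gaussian scale mixture slab closes this gap. For groups of equal strength, the best slab needs order $sm^{2/3}\log^{1/3}(G/s)$ observations, and a Gaussian slab tuned by variational EM needs order $sm^{3/4}\log^{1/4}(G/s)$. Both thresholds come with exact constants and limiting recall curves. For groups of unequal strength, variational EM keeps only the strongest ones. These results follow from a uniform expansion of the evidence lower bound, in which the mean-field approximation appears as a single explicit penalty.
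\end{abstract}

\section{Introduction}

Predictors often come in groups, such as the variants in a gene or the basis functions of an additive component, and the scientific question is which groups matter. The groups can be large, so the relevant ones may together contain more coefficients than there are observations. It is natural to ask whether they can still be identified, and whether the methods in current use will identify them.

The standard penalization method is the group Lasso \citep{YL}. Its selection guarantees \citep{Bach,Lounici} rest on conditions under which the columns of the relevant groups are linearly independent. With $s$ relevant groups of size $m$, this requires $n\ge sm$. Bayesian methods place a spike-and-slab prior \citep{MB} on each group, and their contraction theory \citep{Ning} likewise treats the regime in which the coefficients can be estimated.

Detection can be easier than estimation. In sequence and white noise models, a group can be selected once its energy is of order $\sqrt{m\log G}$ in noise units, whereas estimating it requires energy of order $m$ \citep{IS,BS,BMNT}. In regression, the presence of a signal can be detected with far fewer observations than coefficients \citep{ITV,KV}. For multiple measurement vectors, \citet{RMT} recover a common support from fewer measurements per vector than its size. We are not aware of a corresponding threshold for group selection from a single response vector, where all the relevant groups interfere with one another.

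Spike-and-slab posteriors are commonly approximated by mean-field variational Bayes (VB) \citep{CS,RS}. For grouped variables, \citet{LGL} proposed GVSSB, and \citet{Kom} developed a related method. GVSSB includes the noise variance in the mean-field family, handles scale mixture slabs by parameter expansion, and learns the slab scale and the inclusion probability by variational EM. \citet{LGL} prove contraction rates for small groups and fixed hyper-parameters. They give no selection consistency result, and they ask whether EM finds suitable hyper-parameters. Recent selection guarantees for variational procedures \citep{YD,HZZ} hold where the coefficients are accurately estimated.

Mean-field approximations are known to bias hyper-parameters and to prune models \citep{TS,HPH}. In linear regression they are accurate under conditions studied by \citet{MS} and \citet{LD}. When the dimension is proportional to $n$ they need a correction of TAP type \citep{KMTZ,Qiu,CFLM}. These works do not say how many additional observations the approximation costs in variable selection.

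In this paper we answer that question for large groups. Suppose that the $s$ relevant groups together explain a fixed fraction $h$ of the variance of the response, and let $L=\log(G/s)$. Table \ref{tab} lists the sample sizes needed to select with $o(s)$ errors. The cost of the approximation is a power of the group size, even though the covariates are independent. There is also a positive conclusion: for groups of equal strength, GVSSB succeeds with $n\ll sm$, where the coefficients cannot be estimated.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Procedure & Sample size & Result\\
\midrule
Best possible selector & $2h^{-1}\,s\,m^{1/2}L^{1/2}$ & Theorem \ref{thm:info}\\
GVSSB, best scale mixture slab & $2h^{-2/3}\,s\,m^{2/3}L^{1/3}$ & Theorem \ref{thm:any}\\
GVSSB, Gaussian slab tuned by EM & $(2/h)^{1/2}\,s\,m^{3/4}L^{1/4}$ & Theorem \ref{thm:em}(a)\\
GVSSB, correctly specified slab & fails for $n\ll sm/\log n$ & Theorem \ref{thm:correct}\\
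GVSSB with EM, unequal strengths & fails for $n\ll sm/\log n$ & Theorem \ref{thm:em}(b)\\
\bottomrule
\end{tabular}
\caption{Thresholds for group selection under the assumptions of Section \ref{sec:model}. The groups have equal strength except in the last row. The constants in the first three rows are exact.}
\label{tab}
\end{table}

Section \ref{sec:model} gives the model, the priors and the assumptions. Section \ref{sec:vb} reviews the variational method and reduces its objective to two parameters per group. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. Proofs and derivations are in the appendices.

\section{Large Groups and Hierarchical Spike-and-Slab Priors}\label{sec:model}

We observe
\[
Y=\sum_{j=1}^GX_j\theta_j^\star+\sigma_\star\xi,\qquad \xi\sim N(0,I_n),\quad\sigma_\star>0,
\]
where the $n\times m$ matrices $X_j$ have i.i.d.\ $N(0,1)$ entries, independent of $\xi$. Let $X=[X_1,\dots,X_G]$ and $S_\star=\{j:\theta_j^\star\ne0\}$, and let $v_\star=\sigma_\star^2+\|\theta^\star\|^2$ be the variance of a response. The strength of group $j$ and its empirical counterpart are
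\[
t_j=\frac{n\|\theta_j^\star\|^2}{mv_\star},\qquad T_j=\frac{\|X_j^\top Y\|^2}{m\|Y\|^2}-1 .
\]
Thus $t_j$ is a signal-to-noise ratio per coefficient, and $T_j$ is the variance component score statistic \citep{Goeman}. We write
\[
t=\max_jt_j,\qquad L=\log(G/s),\qquad \epsilon=\sqrt{(\log G)/m}.
\]
All quantities may depend on $n$, and limits are taken as $n\to\infty$.

\begin{assumption}[Large groups]\label{as:dim}
$s\to\infty$, $G/s\to\infty$, $\log G=o(m)$, $m=o(n)$ and $m\le G$.
\end{assumption}

\begin{assumption}[Selection without estimation]\label{as:sig}
$|S_\star|=s=o(n)$, $v_\star$ is bounded away from $0$ and $\infty$, and
\[
\epsilon=o(t),\qquad \big(t+\sqrt{m/n}\big)\log n\to0 .
\]
\end{assumption}

\begin{definition}
The groups have \emph{equal strength} if $\max_{j\in S_\star}|t_j-t|=o(\sqrt{L/m})$.
\end{definition}

Assumption \ref{as:sig} is used only for the variational results. For groups of equal strength, $t\sim nh/(sm)$ with $h=\|\theta^\star\|^2/v_\star$. When $h$ is fixed, the conditions on $t$ read
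\[
s\sqrt{m\log G}\ll n\ll sm/\log n .
\]
For example, $s=m$, $G=m^3$ and $n=m^{1+\zeta}$ satisfy both assumptions for every $\zeta\in(1/2,1)$.

We use the hierarchical priors of \citet{LGL}. The variance $\sigma^2$ is inverse-gamma with fixed parameters $\alpha_0,\beta_0>0$. Independently over $j$,
\begin{equation}\label{eq:prior}
z_j\sim\mathrm{Bernoulli}(w),\qquad \alpha_j^2\sim\tilde h,\qquad
\theta_j\mid z_j,\alpha_j^2\sim z_jN(0,\alpha_j^{-2}I_m)+(1-z_j)\delta_0 .
\end{equation}
The mixing law $\tilde h$ is arbitrary. A point mass, an inverse-gamma law and a gamma law give the Gaussian, multi-Laplacian and multivariate $t$ slabs.

\section{Variational Methods for Large Groups}\label{sec:vb}

\subsection{The augmented mean-field family}

GVSSB maximizes the evidence lower bound (ELBO) over distributions
\[
q(\sigma^2)\prod_{j=1}^G\Big[\gamma_jN(\mu_j,\Sigma_j)\,q_j(\alpha_j^2)+(1-\gamma_j)\,\delta_0\,\tilde h(\alpha_j^2)\Big].
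\]
We leave $q(\sigma^2)$ and $q_j$ unrestricted, since their optimal forms are those used by \citet{LGL}. A \emph{VB posterior} is any maximizer. Its expected numbers of true and false positives are
\[
\TP=\sum_{j\in S_\star}\gamma_j,\qquad \FP=\sum_{j\notin S_\star}\gamma_j ,
\]
so its expected number of selection errors is $s-\TP+\FP$.

\subsection{The profiled objective}

Let $\tilde\sigma^2$ be the working noise variance of the algorithm, and put
\[
\tau_j^{-2}=\E_{q_j}\alpha_j^2,\qquad u_j=n\tau_j^2/\tilde\sigma^2,\qquad A_j=X_j^\top X_j/n,\qquad n'=n+2\alpha_0 .
\]
With $b_j=\gamma_j\mu_j$, define
\begin{align}
Q(\gamma,u)&=\frac1{\|Y\|^2}\min_\mu\Big\{\|Y-Xb\|^2+\sum_j\gamma_j(1-\gamma_j)\|X_j\mu_j\|^2+n\sum_j\frac{\gamma_j\|\mu_j\|^2}{u_j}\Big\},\label{eq:Q}\\
\Phi(\gamma,u)&=\frac{n'}2\log\frac{Q\|Y\|^2+2\beta_0}{\|Y\|^2+2\beta_0}+\frac12\sum_j\gamma_j\log\det(I+u_jA_j).\nonumber
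\end{align}
Appendix \ref{app:meth} shows that maximizing the ELBO is equivalent to minimizing
\begin{equation}\label{eq:F}
\F=\Phi(\gamma,u)+\frac{n'}2(y-1-\log y)+\sum_j\gamma_j\pi_j+K(\gamma,w),\qquad y=\frac{Q\|Y\|^2+2\beta_0}{n'\tilde\sigma^2},
\end{equation}
over $\gamma$, $(q_j)$ and $\tilde\sigma^2$. Here $K(\gamma,w)=\sum_j\kl(\gamma_j\|w)$ is a sum of Bernoulli divergences, and
\[
\pi_j=\frac m2\big(\log\E_{q_j}\alpha_j^2-\E_{q_j}\log\alpha_j^2\big)+\KL(q_j\|\tilde h).
\]
The last three terms of \eqref{eq:F} are nonnegative. The slab enters only through $\pi_j$, which vanishes for a Gaussian slab. The empty model $\gamma=0$, with its optimal $\tilde\sigma^2$, has $\F=-G\log(1-w)$.

\subsection{Hyper-parameter specification}

Variational EM maximizes the ELBO also over $w$ and over the scale of the slab. We call a joint maximizer an \emph{EM-tuned VB posterior}. It satisfies $w=\sum_j\gamma_j/G$. We call a scale family of slabs \emph{regular} if, under $\tilde h$, the variable $\log\alpha_j^2$ falls in some interval of length one with probability bounded away from zero. The Gaussian, multi-Laplacian and multivariate $t$ slabs, the last with fixed degrees of freedom, are regular.

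\section{Theoretical Results}\label{sec:theory}

\subsection{The sample complexity of group selection}

For $0<\rho\le1/s$, let $\Theta(s,\rho)$ be the set of $(\theta^\star,\sigma_\star)$ such that $|S_\star|\le s$ and $\|\theta_j^\star\|^2\ge\rho v_\star$ for all $j\in S_\star$. Let
\[
\mathcal R_n=\inf_{\hat S}\sup_{\Theta(s,\rho)}\E|\hat S\triangle S_\star|,\qquad
n_1=\frac{2\sqrt{mL}}\rho,\qquad n_2=\frac{2\sqrt m\,(\sqrt{\log G}+\sqrt{\log s})}\rho .
\]

\begin{theorem}[Sharp thresholds]\label{thm:info}
Suppose Assumption \ref{as:dim} holds, and fix $c\in(0,1)$.
\begin{enumerate}[(a)]
\item If $n\ge(1+c)n_1$, then $\mathcal R_n=o(s)$. If $n\le(1-c)n_1$, then $\mathcal R_n\ge(1-o(1))s$.
\item If $n\ge(1+c)n_2$, then $\mathcal R_n\to0$. If $n\le(1-c)n_2$, then $\mathcal R_n\to\infty$.
\end{enumerate}
The upper bound in (a) is attained by $\hat S=\{j:T_j>2(1+c/3)\sqrt{L/m}\}$. In (b), replace $L$ by $\log G$.
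\end{theorem}

The constants are those of the white noise model \citep{IS,BS}, with the noise variance replaced by the total variance $v_\star$. The lower bound shows that no method can cancel the interference from the other relevant groups.

\begin{remark}
Estimation is impossible throughout the range $n\rho/m\to0$. Under the prior used in the proof, the posterior covariance of a relevant group is $1-o(1)$ times its prior covariance, even when $S_\star$ is revealed.
\end{remark}

\subsection{An expansion of the evidence lower bound}

In Theorems \ref{thm:exp}--\ref{thm:em}, Assumptions \ref{as:dim} and \ref{as:sig} are in force, and the conclusions hold with probability tending to one. Put $a_j=u_j/(1+u_j)$ and
\[
x=\frac mn\sum_j\gamma_j(1+T_j)a_j,\qquad D=m\sum_j\gamma_ja_j^2,\qquad
J_j=\frac m2\big\{a_j(1+T_j)+\log(1-a_j)\big\}.
\]
Here $nx$ is essentially the number of degrees of freedom of the fit. The quantity $J_j$ is the log Bayes factor of $N(0,(1+u_j)I_m)$ against $N(0,I_m)$ at a point of squared norm $m(1+T_j)$.

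\begin{theorem}[ELBO expansion]\label{thm:exp}
\text{}
\begin{enumerate}[(a)]
\item Uniformly over all $(\gamma,u)$, we have $\Phi\ge\frac n4\big(\frac x{1+x}\big)^2-o(n)$.
\item For any sequence $x_n\to0$, uniformly over $(\gamma,u)$ with $x\le x_n$,
\[
\Phi=-\sum_j\gamma_jJ_j+\frac n2\{x-\log(1+x)\}+o(D+tnx^2)+O(1).
\]
\end{enumerate}
\end{theorem}

The first term treats the groups separately, as the optimal selector does. The second is the price of the approximation, and it has the form of the Onsager correction that naive mean field omits \citep{KMTZ,CFLM}. To first order, it replaces each $T_j$ by $T_j-x$. Every group that enters the fit therefore lowers the evidence for all the others. The theorem holds uniformly over exponentially many models, and it is accurate enough to identify the optimizer.

\subsection{Fixed hyper-parameters}

\begin{theorem}[Correctly specified slab]\label{thm:correct}
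Suppose the groups have equal strength, $w\asymp s/G$, and the slab is $N(0,\tau^2I_m)$ with $m\tau^2\sim\|\theta^\star\|^2/s$.
\begin{enumerate}[(a)]
\item Every VB posterior has $\FP=o(s)$ and $\TP=\min\{s,\,n/(2m)\}+o(s)$.
\item Suppose that $\sigma^2$ is instead fixed at $\sigma_\star^2$, and that $\|\theta^\star\|^2/\sigma_\star^2\to\SNR\in(0,\infty)$. Then every VB posterior has
\[
\TP+\FP=\frac{s}{1+\sqrt{1+\SNR}}+o(s).
\]
\end{enumerate}
\end{theorem}

By (b), more than half of the relevant groups are lost even when the noise level is known. Part (a) gives a complete separation between the posterior and its approximation.

\begin{corollary}\label{cor}
Suppose Assumption \ref{as:dim} holds, $m\log^2n=o(n)$, and $s\sqrt{m\log G}\ll n\ll sm/\log n$. Draw $(\theta^\star,\sigma_\star^2)$ from the prior \eqref{eq:prior} with $w=s/G$ and slab $N(0,(sm)^{-1}I_m)$, and use the same prior for inference. Then, in probability,
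\[
\Pi(S=S_\star\mid X,Y)\to1,\qquad\text{whereas}\qquad \frac1s\sum_j\gamma_j\to0
\]
for every VB posterior.
\end{corollary}

\begin{remark}
The loss comes from factorizing the coefficients. If $\theta$ and $\sigma^2$ are integrated out first, the best product approximation to the posterior of $(z_j)$ has divergence at most $-\log\Pi(S=S_\star\mid X,Y)\to0$. By Pinsker's inequality it also concentrates on $S_\star$.
\end{remark}

A deliberately misspecified slab can do better. The next theorem says exactly how much.

\begin{theorem}[Best slab]\label{thm:any}
\text{}
\begin{enumerate}[(a)]
\item Fix $C_1>0$. Simultaneously for all mixing laws $\tilde h$ and all $w\le C_1s/G$, every VB posterior satisfies
\[
\TP\le\frac{nt^2}{8L}+o(s).
\]
\item Suppose the groups have equal strength and $nt^2=O(sL)$. Take $w=s/G$ and the Gaussian slab with $n\tau^2/v_\star=4L/(mt)$. Then $\FP=o(s)$ and $\TP=\min\{s,\,nt^2/(8L)\}+o(s)$.
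\end{enumerate}
\end{theorem}

Because (a) is simultaneous, it covers slabs chosen from the data in any way. It also covers EM, since an EM-tuned posterior has either $w\le2s/G$ or $\FP>s$. With $t\sim nh/(sm)$, the best recall is $\min\{1,(n/n_3)^3\}+o(1)$, where $n_3=2h^{-2/3}sm^{2/3}L^{1/3}$.

\begin{remark}\label{rem:local}
Global optimality matters only for the constant. For the same $\tilde h$ and $w$, every variational distribution whose ELBO is at least that of the empty model has $\TP\le(1+o(1))nt^2/(4L)+o(s)$. This includes all iterates of sequential coordinate ascent started from the empty model.
\end{remark}

\subsection{Hyper-parameters learned by variational EM}

\begin{theorem}[Variational EM]\label{thm:em}
\text{}
\begin{enumerate}[(a)]
\item Suppose the groups have equal strength, $n=o(sm)$, and the slab is Gaussian. Every EM-tuned VB posterior satisfies
\[
\FP=o(s),\qquad \TP=\min\Big\{s,\ \frac{nt}{2\sqrt{mL}}\Big\}+o(s).
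\]
\item Suppose the slab family is regular, and that $\frac mn\,|\{j:t_j\ge(1-\eta)t\}|\to\infty$ for every fixed $\eta>0$. Then, for every fixed $c<1$, every EM-tuned VB posterior satisfies
\[
\sum_{j:\,t_j\le ct}(\gamma_j-w)_+=o(n/m).
\]
In particular, $s-\TP+\FP\ge|\{j\in S_\star:t_j\le ct\}|-o(s)$.
\end{enumerate}
\end{theorem}

In (a) the recall is $\min\{1,(n/n_4)^2\}+o(1)$, where $n_4=(2/h)^{1/2}sm^{3/4}L^{1/4}$. So EM improves on the true slab by a power of $m$, and falls short of the best slab by another power of $m$. For large groups, this answers the question of whether EM finds the right hyper-parameters for selection.

Part (b) shows that the success in (a) depends on the strengths being equal. Suppose that half of the relevant groups have strength $t$ and half have strength $0.99\,t$. When $n=o(sm)$, the EM-tuned posterior makes at least $(1/2-o(1))s$ errors, although thresholding the $T_j$ recovers $S_\star$ exactly.

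\section{Conclusion}\label{sec:conc}

Large groups can be selected long before their coefficients can be estimated, and we have located the threshold. The mean-field spike-and-slab approximation misses it by a power of the group size. The power depends on how the slab is chosen, and in every case the cause is the term $\frac n2\{x-\log(1+x)\}$ in Theorem \ref{thm:exp}. The results do not conflict with the contraction theorem of \citet{LGL}, which assumes $m=O(\log G/\log n)$.

Our proofs use the Gaussian design, and the variational results require $t\log n\to0$. We have not treated correlated designs, spline bases, or mixtures of estimable and non-estimable groups. It would be useful to know whether a corrected ELBO attains the optimal threshold in those settings.

\appendix
\section{Proofs}

The letter $C$ denotes a constant that may change from line to line. We use three standard facts.

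\begin{enumerate}[(F1)]
\item $\PP(\chi^2_d\ge d+2\sqrt{dr}+2r)\le e^{-r}$ and $\PP(\chi_d^2\le d-2\sqrt{dr})\le e^{-r}$ \citep{LM}. If $1\ll r\ll d$, the moderate deviation principle gives $\PP(\pm(\chi_d^2-d)>2\sqrt{dr})=e^{-(1+o(1))r}$.
\item For $d_1\ge d_2$, the singular values of a $d_1\times d_2$ standard Gaussian matrix lie within $\sqrt{d_2}+r$ of $\sqrt{d_1}$ with probability at least $1-2e^{-r^2/2}$ \citep{DS}.
\item Let $Z$ be a $d_1\times d_2$ standard Gaussian matrix, let $\zeta_1\sim N(0,I_{d_1})$ and $\zeta_2\sim N(0,I_{d_2})$ be independent, and let $\psi$ be continuous. Gordon's inequality, in the form given by \citet{TOH}, yields for every real $r$
\[
\PP\Big(\min_{\|v\|=1}\{\|Zv\|+\psi(v)\}<r\Big)\le2\,\PP\Big(\|\zeta_1\|+\min_{\|v\|=1}\{\langle\zeta_2,v\rangle+\psi(v)\}\le r\Big).
\]
\end{enumerate}

We condition on $Y$ throughout. Let $\Gamma=I-\theta^\star\theta^{\star\top}/v_\star$, which is positive definite. Given $Y$, the rows of $X$ are independent $N(Y_i\theta^\star/v_\star,\Gamma)$ vectors. Let the columns of $U$ be an orthonormal basis of $Y^\perp$, and put $g=X^\top Y/\|Y\|$ and $W=U^\top X$, with blocks $g_j$ and $W_j$. Then $W$ has $n-1$ i.i.d.\ $N(0,\Gamma)$ rows and is independent of $(Y,g)$. Moreover,
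\begin{equation}\label{eq:split}
\|Y-Xb\|^2=(\|Y\|-\langle g,b\rangle)^2+\|Wb\|^2 .
\end{equation}
We have $\|g_j\|^2=m(1+T_j)$. This is a $\chi^2_m$ variable for $j\notin S_\star$. For $j\in S_\star$,
\begin{equation}\label{eq:g}
\|g_j\|^2=\chi^2_{m-1}+\Big(\sqrt{mt_j}\,\frac{\|Y\|}{\sqrt{nv_\star}}+\xi_j'\Big)^2,
\end{equation}
where the bracket is the component of $g_j$ along $\theta_j^\star$, the variable $\xi_j'$ is centered normal with variance at most one, and $\|Y\|^2/v_\star\sim\chi^2_n$.

\subsection{Proof of Theorem \ref{thm:info}}

Write $t_\rho=n\rho/m$, so that $t_j\ge t_\rho$ on $S_\star$.

\emph{Upper bounds.} Let $\eta=c/3$. In (a), by (F1) and $L=o(m)$, a null group is selected with probability at most $e^{-(1+\eta)L}$. Hence there are $o(s)$ false positives in expectation. By \eqref{eq:g}, a relevant group has $T_j\ge(1-o_P(1))t_\rho-O_P(m^{-1/2})$, uniformly over $\Theta(s,\rho)$. Since $L\to\infty$, it is missed with probability $o(1)$.

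In (b), a null group is selected with probability at most $G^{-1-\eta}$. For a relevant group, outside an event of probability $o(1/s)$,
\[
\chi^2_{m-1}\ge m-1-2(1+\eta)\sqrt{m\log s},\quad \|Y\|^2\ge(1-o(1))nv_\star,\quad |\xi_j'|\le2\sqrt{\log s}=o(\sqrt{mt_\rho}).
\]
Then $T_j\ge(1-o(1))t_\rho-2(1+\eta)\sqrt{(\log s)/m}$, which exceeds the threshold.

\emph{Lower bounds.} Here $t_\rho\to0$. As in \citet{BNST}, we use a product prior and test one group at a time. Fix a small $\eta>0$ and let $s'=(1-\eta)s$. Let the groups be relevant independently with probability $s'/G$. Draw relevant coefficients from $N(0,\tau^2I_m)$ with $m\tau^2=(1+\eta)\rho$, and put $\sigma_\star^2=1-s'm\tau^2\ge\eta^2$.

By binomial and chi-square tail bounds, the parameter lies in $\Theta(s,\rho)$ except with probability $Ce^{-s/C}+Cse^{-m/C}$. Replacing $\hat S$ by $\emptyset$ whenever $|\hat S|>2s$ does not increase the loss on $\Theta(s,\rho)$, and it bounds the loss by $2s+|S_\star|$. By the Cauchy--Schwarz inequality, $\mathcal R_n$ is therefore at least the Bayes risk minus $o(1)$.

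Fix $j$ and reveal $S'=S_\star\setminus\{j\}$. Given $X$ and $S'$, deciding whether $j\in S_\star$ is a test between $Y\sim N(0,\Omega)$ and $Y\sim N(0,\Omega+\tau^2X_jX_j^\top)$, where $\Omega=\sigma_\star^2I+\tau^2X_{S'}X_{S'}^\top$. With probability tending to one, $|S'|\sim s'$ and, by (F2),
\[
\lambda_{\min}(\Omega)\ge\sigma_\star^2+\tau^2\big(\sqrt{m|S'|}-2\sqrt n\big)_+^2\ge1-o(1)-C\sqrt{s\rho\,t_\rho}=1-o(1).
\]
Also $\|X_j\|^2\le(1+o(1))n$. So the eigenvalues $\lambda_i$ of $\tau^2X_j^\top\Omega^{-1}X_j$ are at most $t'=(1+2\eta)t_\rho$.

After whitening, the test is between $N(0,I_m)$ and $\prod_iN(0,1+\lambda_i)$. It is no easier than the test between $N(0,I_m)$ and $N(0,(1+t')I_m)$. Indeed, multiplying coordinate $i$ by $\sqrt{\lambda_i/t'}$ and adding independent $N(0,1-\lambda_i/t')$ noise turns the latter pair into the former. By the Neyman--Pearson lemma, the Bayes risk is at least $1-o(1)$ times
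\[
\inf_{r}\Big\{(G-s')\,\PP\big(\chi^2_m>m+2r\sqrt m\big)+s'\,\PP\Big(\chi_m^2\le m+\frac{2(r-r')\sqrt m}{1+t'}\Big)\Big\},\qquad r'=\frac{t'\sqrt m}2 .
\]
In (a), $r'\le(1-2\eta)\sqrt L$ for small $\eta$. If $r\le(1-\eta)\sqrt L$, the first term is much larger than $s$ by (F1). Otherwise the second term is $(1-o(1))s'$. Since $\eta$ is arbitrary, (a) follows.

In (b), $r'\le(1-2\eta)(\sqrt{\log G}+\sqrt{\log s})$. If $r\le(1-\eta)\sqrt{\log G}$, the first term tends to infinity. Otherwise $r-r'\ge-(1-2\eta)\sqrt{\log s}$, and the second term tends to infinity by (F1). \qed

\subsection{Proof of Theorem \ref{thm:exp}}

Let $\delta=C_0(t+\sqrt{m/n})$ for a large constant $C_0$, so that $\delta\log n\to0$. Put $e_j=g_j/\|g_j\|$. Decompose each block as $b_j=b_j^\parallel e_j+b_j^\perp$ with $b_j^\perp\perp e_j$, and let
\[
B_\parallel=\sum_j|b_j^\parallel|,\qquad B_\perp=\sum_j\|b_j^\perp\|,\qquad B=\sum_j\|b_j\|\ge(B_\parallel^2+B_\perp^2)^{1/2}.
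\]

\begin{lemma}\label{lem:event}
With probability tending to one, the following hold.
\begin{enumerate}[(a)]
\item For all $j$, the eigenvalues of $A_j$ lie in $[1-\delta,1+\delta]$ and $|\tr A_j-m|\le Cm\epsilon/\sqrt n$. For all sets $S$ of groups, $\|X_S\|^2\le C(n+m|S|)$.
\item For all $j$, $|T_j-t_j|\le C\epsilon$ and $|\langle e_j,\theta_j^\star\rangle|\le C\sqrt t\,\|\theta_j^\star\|$. Also $\sum_{j\in S_\star}(T_j-t_j)^2=o(sL/m)$.
\item For all $b$, $\ \|Wb\|\ge(1-\delta)\sqrt n\,\|\Gamma^{1/2}b\|-(1+\delta)\sqrt m\,B_\perp-2\epsilon\sqrt m\,B_\parallel$.
\item For all $b$ with $B_\perp=0$, $\ \|Wb\|^2\le(1+o(1))n\|b\|^2+2\epsilon mB_\parallel^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (F1), (F2) and union bounds, since $\log G=o(m)$. The first two claims in (b) follow from \eqref{eq:g}, (F1) and $\epsilon=o(t)$. The last follows from $\E(T_j-t_j)^2\le C/m$, Markov's inequality and $L\to\infty$.

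For (c), condition on $(Y,g)$ and write $W=Z\Gamma^{1/2}$. Apply (F3) with $v=\Gamma^{1/2}b$ and $\psi(v)=(1+\delta)\sqrt mB_\perp+2\epsilon\sqrt mB_\parallel$. The vector $\zeta'=\Gamma^{1/2}\zeta_2$ has covariance at most $I$. So, with probability tending to one, $\|\zeta_j'\|\le(1+\delta)\sqrt m$ and $|\langle\zeta_j',e_j\rangle|\le2\sqrt{\log G}$ for all $j$. On this event $\langle\zeta_2,v\rangle+\psi(v)\ge0$ for all $v$. Also $\|\zeta_1\|>(1-\delta)\sqrt n$ with probability tending to one. Homogeneity gives (c).

For (d), the matrix with columns $W_je_j$ has i.i.d.\ Gaussian rows with covariance at most $I_G$. Let $k=\lceil\epsilon^{2/3}n/\log G\rceil$, so that $k\log G=o(n)$. By (F2), all its submatrices with at most $k$ columns have norm at most $(1+o(1))\sqrt n$. Sorting the $|b_j^\parallel|$ and cutting them into consecutive sets of size $k$ gives
\[
\|Wb\|\le(1+o(1))\sqrt n\,(\|b\|+B_\parallel/\sqrt k).
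\]
Now square, and use $2\|b\|B_\parallel/\sqrt k\le\epsilon^{1/3}\|b\|^2+\epsilon^{-1/3}B_\parallel^2/k$ and $n/k\le\epsilon^{4/3}m$.
\end{proof}

From now on we work on this event, intersected with $\|Y\|^2=(1+o(1))nv_\star$. The remaining arguments for Theorems \ref{thm:exp}--\ref{thm:em} are deterministic.

\medskip
\emph{Proof of part (a).} We have $|\langle g,b\rangle|\le(1+\delta)\sqrt mB_\parallel$. Let $R=\|Y-Xb\|$. By \eqref{eq:split}, Lemma \ref{lem:event}(c) and the triangle inequality in the plane,
\[
\big(\|Y\|^2+(1-\delta)^2n\|\Gamma^{1/2}b\|^2\big)^{1/2}\le R+(1+2\delta)\sqrt mB .
\]
Since $n\|\Gamma^{1/2}b\|^2\ge n\|b\|^2-tmB^2$, we obtain, with $\lambda=1-2\delta$,
\begin{equation}\label{eq:opt}
\|Y\|^2+\lambda n\|b\|^2\le\big(R+(1+3\delta)\sqrt mB\big)^2 .
\end{equation}
This is an optimistic rate bound in the sense of \citet{ZKSS}.

Let $m'=(1+3\delta)^2m/\lambda$, and let $\omega\in(0,1]$ be the unique solution of the following equation, of the type in \citet{TH}:
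\[
\omega+\frac{m'}n\sum_j\gamma_jp_j=1,\qquad p_j=\frac{\omega u_j}{1+\omega u_j}.
\]
Take $b_j=\gamma_j\mu_j$. By the Cauchy--Schwarz inequality, the right side of \eqref{eq:opt} is at most
\[
\Big\{\frac{R^2}\omega+n\sum_j\gamma_j\|\mu_j\|^2\Big(\lambda+\frac1{\omega u_j}\Big)\Big\}\Big\{\omega+\frac{m'}n\sum_j\gamma_jp_j\Big\}.
\]
The second factor equals one. Rearranging,
\[
\omega\|Y\|^2\le R^2+\omega\lambda n\sum_j\gamma_j(1-\gamma_j)\|\mu_j\|^2+n\sum_j\gamma_j\|\mu_j\|^2/u_j .
\]
Together with Lemma \ref{lem:event}(a) and $\omega a_j\le p_j\le\omega u_j$, this gives
\begin{equation}\label{eq:omega}
Q\ge\omega,\qquad \Big(1+\frac{m'}n\sum_j\gamma_ju_j\Big)^{-1}\le\omega\le\frac1{1+x}.
\end{equation}
Next, $1+u_j=(1-p_j+p_j/\omega)/(1-p_j)$. By concavity of the logarithm, $\log(1+u_j)\ge p_j(1-\log\omega)$. Hence
\[
\sum_j\gamma_j\log\det(I+u_jA_j)\ge(1-\delta)m\sum_j\gamma_j\log(1+u_j)\ge(1-C\delta)\,n(1-\omega)(1-\log\omega).
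\]
Let $\bar\omega=\max\{\omega,\,2\beta_0/(\|Y\|^2+2\beta_0)\}$. The ratio in the definition of $\Phi$ is at least $\bar\omega$, and $-\log\bar\omega\le C\log n$. The function $(1-\omega)(1-\log\omega)$ is decreasing. Therefore
\[
\frac{2\Phi}n\ge1-\bar\omega+\bar\omega\log\bar\omega-C\delta\log n\ge\frac{(1-\bar\omega)^2}2-o(1),
\]
and (a) follows from \eqref{eq:omega}. \qed

\medskip
For part (b), let $N(\mu)=\|Wb\|^2+\sum_j\gamma_j(1-\gamma_j)\|X_j\mu_j\|^2$. For $\lambda\in\{1/2,1\}$ define
\[
Q_\lambda=\frac1{\|Y\|^2}\min_\mu\Big\{(\|Y\|-\langle g,b\rangle)^2+\lambda N(\mu)+n\sum_j\gamma_j\|\mu_j\|^2/u_j\Big\}.
\]
By \eqref{eq:split}, $Q_1=Q$.

\begin{lemma}\label{lem:Q}
Uniformly over all $(\gamma,u)$,
\[
Q^{-1}-1\ge x-o(D/n)-4\epsilon x^2 .
\]
Uniformly over $x\le x_n$,
\[
Q_\lambda^{-1}-1\le x+C(1-\lambda+o(1))D/n+o(t)x^2 .
\]
\end{lemma}

\begin{proof}
For any $d_j>0$,
\begin{equation}\label{eq:ridge}
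\min_{(c_j)}\Big\{\Big(\|Y\|-\sum_j\gamma_j\|g_j\|c_j\Big)^2+n\sum_j\frac{\gamma_jc_j^2}{d_j}\Big\}=\frac{\|Y\|^2}{1+\frac mn\sum_j\gamma_j(1+T_j)d_j}.
\end{equation}
Put $P_\parallel=n\sum_j\gamma_j(\mu_j^\parallel)^2/a_j$ and $P_\perp=n\sum_j\gamma_j\|\mu_j^\perp\|^2/a_j$. By the Cauchy--Schwarz inequality, $mB_\parallel^2\le2xP_\parallel$ and $mB_\perp^2\le2xP_\perp$. Note also that $1+1/u_j=1/a_j$.

For the first claim, restrict the minimum to $\mu$ with all $\mu_j^\perp=0$. Lemma \ref{lem:event}(a),(d) give $N(\mu)\le(1+o(1))n\sum_j\gamma_j\|\mu_j\|^2+4\epsilon xP_\parallel$. Apply \eqref{eq:ridge} with $d_j=a_j/(1+o(1)a_j+4\epsilon x)$.

For the second claim, Lemma \ref{lem:event}(b) gives
\[
\sqrt{n/v_\star}\,|\langle\theta^\star,b\rangle|\le\sqrt{mt}\,B_\perp+Ct\sqrt m\,B_\parallel .
\]
Since $\|\Gamma^{1/2}b\|\ge\|b\|-|\langle\theta^\star,b\rangle|/\sqrt{v_\star}$, Lemma \ref{lem:event}(c) yields
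\[
\|Wb\|\ge(1-\delta)\sqrt n\,\|b\|-2\sqrt m\,B_\perp-Ct\sqrt m\,B_\parallel .
\]
Use $(r_1-r_2)_+^2\ge(1-\eta)r_1^2-r_2^2/\eta$ for $r_1,r_2\ge0$, with $\eta=\sqrt x+\sqrt t$. This gives
\[
N(\mu)\ge(1-o(1))\,n\sum_j\gamma_j\|\mu_j\|^2-C\sqrt x\,P_\perp-Ct^{3/2}xP_\parallel .
\]
Insert this in the definition of $Q_\lambda$. As $\lambda+1/u_j\ge1/(2a_j)$, the terms in $\mu_j^\perp$ are nonnegative and may be dropped. Apply \eqref{eq:ridge} with $d_j=a_j/\{1-(1-\lambda+o(1))a_j-Ct^{3/2}x\}$.
\end{proof}

\emph{Proof of part (b).} By Lemma \ref{lem:Q} and $\epsilon=o(t)$, the first term of $\Phi$ equals
\[
-\frac n2\log(1+x)+o(D+tnx^2)+O(1).
\]
By Lemma \ref{lem:event}(a),
\begin{align}
\log\det(I+u_jA_j)&=-m\log(1-a_j)+\log\det\{I+a_j(A_j-I)\}\nonumber\\
&=-m\log(1-a_j)+O(ma_j\epsilon/\sqrt n+\delta^2ma_j^2).\label{eq:det}
\end{align}
Weighted by $\gamma_j$, these errors sum to $O(\epsilon\sqrt n\,x+\delta^2D)$, and $\sqrt n\,x\le1+nx^2$. Finally,
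\[
-\frac m2\sum_j\gamma_j\log(1-a_j)=\frac{nx}2-\sum_j\gamma_jJ_j ,
\]
which completes the proof. \qed

\subsection{Proofs of Theorems \ref{thm:correct} and \ref{thm:any} and Corollary \ref{cor}}

Since $J_j\le\frac m2(a_jT_j-a_j^2/2)$ and $T_j\le(1+o(1))t$,
\begin{equation}\label{eq:J}
\sum_j\gamma_jJ_j\le(1+o(1))\frac{nxt}2-\frac D4 .
\end{equation}
If $\F\le o(n)$, Theorem \ref{thm:exp}(a) gives $x=o(1)$, and then Theorem \ref{thm:exp}(b) gives
\begin{equation}\label{eq:low}
\Phi\ge(1-o(1))\frac{nx^2+D}4-(1+o(1))\frac{nxt}2-O(1)\ge-(1+o(1))\frac{nt^2}4 .
\end{equation}
For $w\le C_1s/G$, the inequality $\kl(\gamma_j\|w)\ge\gamma_j\log(1/w)-\log2$ gives
\begin{equation}\label{eq:K}
K(\gamma,w)\ge L\cdot\TP-O(s),\qquad K(0,w)=O(s).
\end{equation}
Comparison with the empty model shows that a VB posterior has $\F\le O(s)=o(n)$. The same comparison, with \eqref{eq:low} and \eqref{eq:K}, proves Remark \ref{rem:local}.

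The next lemma removes the working variance.

\begin{lemma}\label{lem:first}
Given $\gamma$ and $(q_j)$, compute $a_j$, $x$, $D$ and $J_j$ from $u_j=n\tau_j^2/v_\star$, and let
\[
\F_1=\frac{nx^2}4-\sum_j\gamma_jJ_j+\sum_j\gamma_j\pi_j+K(\gamma,w),\qquad \err=o(nx^2+nxt+D)+O(1).
\]
If $\F\le o(n)$ for some $\tilde\sigma^2$, then $x=o(1)$ and $\F\ge\F_1-\err$. Conversely, if $x=o(1)$, then $\min_{\tilde\sigma^2}\F\le\F_1+\err$. Both bounds are uniform in $\tilde h$ and $w$.
\end{lemma}

\begin{proof}
The derivative of $a_j+\log(1-a_j)$ with respect to $\log u_j$ is $-a_j^2$. So multiplying all $u_j$ by a common factor $1+o(1)$ changes $nx^2/4-\sum_j\gamma_jJ_j$ by at most $\err$.

If $\F\le o(n)$, then Theorem \ref{thm:exp}(a), Lemma \ref{lem:Q} and \eqref{eq:F} give $Q\to1$ and $y\to1$. Hence $\tilde\sigma^2\sim v_\star$, and Theorem \ref{thm:exp}(b) gives the first claim. If $x=o(1)$, then $y=(1+o(1))v_\star/\tilde\sigma^2$ uniformly for $\tilde\sigma^2\in[v_\star/2,2v_\star]$. By continuity, $y=1$ at some $\tilde\sigma^2\sim v_\star$, and Theorem \ref{thm:exp}(b) gives the second claim.
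\end{proof}

We write $k=\TP$ and $k'=\FP$. For $k_0>0$, let $f(k)=k^2/(2k_0)-k$ and $k_1=\min(s,k_0)$. A direct calculation gives
\begin{equation}\label{eq:quad}
f(k)-f(k_1)\ge(k-k_1)^2/(2s),\qquad0\le k\le s .
\end{equation}
We will compare with $\gamma_j^\circ=(k_1/s)1\{j\in S_\star\}$, for which $K(\gamma^\circ,w)\le k_1L+O(s)$ when $w\asymp s/G$.

\medskip
\emph{Proof of Theorem \ref{thm:correct}(a).} Here $a_j\sim t$. So $J_j\sim mt^2/4$ on $S_\star$ and $J_j\sim-mt^2/4$ off $S_\star$, uniformly in $j$. Also $x\sim mt(k+k')/n$ and $L=o(mt^2)$. Take $k_0=n/(2m)$, so that $\gamma^\circ$ has $x=O(t)$. Apply Lemma \ref{lem:first} to the optimizer and to $\gamma^\circ$, and divide by $mt^2/4$:
\[
(1-o(1))\frac{(k+k')^2}{2k_0}-k+k'-o(k+k')\le f(k_1)+o(s).
\]
This implies $k'=O(s)$ and $(k+k')^2/k_0=O(s)$, and then $k'+f(k)-f(k_1)\le o(s)$. The claim follows from \eqref{eq:quad}. \qed

\medskip
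\emph{Proof of Theorem \ref{thm:correct}(b).} With the variance fixed, the objective is
\[
\frac{Q\|Y\|^2}{2\sigma_\star^2}+\frac12\sum_j\gamma_j\log\det(I+uA_j)+K(\gamma,w),\qquad u=\frac{n\tau^2}{\sigma_\star^2}\to0,
\]
and $x\sim\SNR\,(k+k')/s$. By \eqref{eq:omega} and \eqref{eq:det}, the objective is at least
\[
(1-o(1))\,\frac n2\Big(\frac{1+\SNR}{1+x}+x\Big).
\]
We have $sL=o(smt^2)=o(n)$, because $smt\le(1+o(1))n$. By the first claim of Lemma \ref{lem:Q}, the lower bound is therefore attained up to $o(n)$ by every $\gamma$ that is constant on $S_\star$ and zero elsewhere. The bracket has its unique minimum at $x=\sqrt{1+\SNR}-1<\SNR$. So the optimizer's $x$ converges to this value, which is the claim. \qed

\medskip
\emph{Proof of Corollary \ref{cor}.} With probability tending to one, the parameter lies in $\Theta(2s,1/(M_ns))$, where $M_n\to\infty$ arbitrarily slowly. By Theorem \ref{thm:info}(b), some selector has $\PP(\hat S\ne S_\star)\to0$. A posterior draw $S$ has the same joint law with the data as $S_\star$. Hence $\PP(S\ne S_\star)\le2\PP(\hat S\ne S_\star)\to0$.

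Now condition on $\sigma_\star$. With probability tending to one, $|S_\star|\sim s$ and $|t_j-t|=O(t\sqrt{(\log s)/m})=o(m^{-1/2})$ on $S_\star$. So Assumption \ref{as:sig} holds with $|S_\star|$ in place of $s$, and the groups have equal strength. Theorem \ref{thm:correct}(a) applies, and $n/m=o(s)$. \qed

\medskip
\emph{Proof of Theorem \ref{thm:any}(a).} We may assume $nt^2\le8sL$. Lemma \ref{lem:first}, \eqref{eq:J} and $\F\le O(s)$ give $nx^2+D=O(sL)$. Hence $\err=o(sL)$.

Write $\F_1=nx^2/4+M$. Fix $\lambda\in(0,1)$, and compare the optimizer with $\lambda\gamma$, keeping $(q_j)$ unchanged. By convexity, $K(\lambda\gamma,w)\le\lambda K(\gamma,w)+O(s)$. So Lemma \ref{lem:first} gives
\[
\frac{nx^2}4+M\le\frac{\lambda^2nx^2}4+\lambda M+o(sL).
\]
Dividing by $1-\lambda$, and then letting $\lambda\uparrow1$ slowly, we get $M\le-nx^2/2+o(sL)$. By \eqref{eq:J} and \eqref{eq:K}, $M\ge kL-nxt/2-o(sL)$. Therefore
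\[
kL\le\frac{nx(t-x)}2+o(sL)\le\frac{nt^2}8+o(sL),
\]
as claimed. \qed

\medskip
\emph{Proof of Theorem \ref{thm:any}(b).} Now $a_j\sim4L/(mt)=o(t)$. So $J_j\sim2L$ on $S_\star$ and $J_j=o(L)$ off $S_\star$. With $k_0=nt^2/(8L)$, we have $nx^2/4\sim L(k+k')^2/(2k_0)$, and $\gamma^\circ$ has $x=O(t)$. Lemma \ref{lem:first} and \eqref{eq:K} give
\[
(1-o(1))\frac{(k+k')^2}{2k_0}-k-o(k+k')\le f(k_1)+o(s).
\]
Since $k_0=O(s)$, both $k'$ and $(k+k')^2/k_0$ are $O(s)$. It follows that $k'^2/(2k_0)+f(k)-f(k_1)\le o(s)$, and \eqref{eq:quad} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:em}}

When the slab scale is free, $\tilde\sigma^2$ and all $\tau_j^2$ can be rescaled together without changing $u$ or $\pi_j$. Hence $y=1$ at the optimizer, and $y=1$ can be arranged for any competitor.

\medskip
\emph{Proof of part (a).} All groups share one value $a$, and $\pi_j=0$. Let $\bar T=\sum_j\gamma_jT_j/(k+k')$. When $x$ and $a$ are $o(1)$, Theorem \ref{thm:exp}(b) reads
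\begin{equation}\label{eq:em}
\Phi=\frac n2\Big\{x-\log(1+x)-\frac{x\bar T}{1+\bar T}\Big\}+(1+o(1))\frac{n^2x^2}{4m(k+k')}+o(tnx^2)+O(1).
\end{equation}
For $\bar T=t$, the first term is minimized at $x=t$. Call its minimum $\Phi_0$, so that $\Phi_0\sim-nt^2/4$. Put
\[
k_0=\frac{nt}{2\sqrt{mL}},\qquad k_1=\min(s,k_0),\qquad H(k)=\frac{n^2t^2}{4mk}+kL=L\Big(\frac{k_0^2}k+k\Big).
\]
Then $mk_1/n\to\infty$ and $H(k_1)=o(nt^2)$. We also have
\[
\Delta^2:=\sum_{j\in S_\star}(T_j-t)^2=o(sL/m),\qquad nt^3\le CH(k)\quad(0<k\le s).
\]
The first bound follows from Lemma \ref{lem:event}(b) and equal strength. The second follows from $smt\le(1+o(1))n$.

\emph{Step 1: a competitor.} Take $\gamma^\circ$ and $w=k_1/G$, so that $K\le k_1(L+2)$. Choose $a\sim nt/(mk_1)$ so that $x=t$. Here $|\bar T-t|\le\Delta/\sqrt s=o(\sqrt{L/m})$, and $nt\sqrt{L/m}=2k_0L\le H(k_1)$. By \eqref{eq:em},
\begin{equation}\label{eq:comp}
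\min\F\le\Phi_0+(1+o(1))H(k_1)=-(1+o(1))nt^2/4 .
\end{equation}

\emph{Step 2: first order.} At the optimizer, $\bar T=t\{k/(k+k')+o(1)\}$. The first inequality in \eqref{eq:low} remains valid with $\bar T$ in place of $t$. Comparing it with \eqref{eq:comp} gives
\[
k'=o(k),\qquad x\sim t,\qquad D=o(nt^2).
\]
In particular $\FP=o(s)$. Since $D\sim nxa$, we have $a=o(t)$, so \eqref{eq:em} applies.

\emph{Step 3: second order.} Null groups have $T_j\le t$, so the Cauchy--Schwarz inequality gives $\bar T\le t+\Delta/\sqrt k$. Moreover,
\[
\frac{nt\Delta}{\sqrt k}=o\Big(\sqrt{\frac{n^2t^2}{mk}\cdot sL}\Big)=o(H(k)+sL).
\]
Since $w\sim k/G$, convexity gives
\[
K\ge s\,\kl(k/s\|w)\ge k\log\frac k{sw}-k\ge k(L-2).
\]
Thus \eqref{eq:em} yields $\F\ge\Phi_0+(1-o(1))H(k)-o(sL)$. With \eqref{eq:comp},
\[
\frac{k_0^2}k+k\le(1+o(1))\Big(\frac{k_0^2}{k_1}+k_1\Big)+o(s).
\]
Along any subsequence with $k_0/s\to r\in[0,\infty]$, this inequality and $k\le s$ force $k/s\to\min(1,r)$. \qed

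\medskip
\emph{Proof of part (b).}

\emph{Step 1: the value of $x$.} Since $\epsilon=o(t)$, we can choose a set $S'$ of groups with $t_j\sim t$ uniformly on $S'$, $m|S'|/n\to\infty$ and $|S'|\log G=o(nt^2)$. Let $\gamma$ be its indicator and $w=|S'|/G$. By regularity, $\log\alpha_j^2$ falls in some interval of length $1/m$ with $\tilde h$-probability at least $1/(Cm)$. Let $q_j$ be $\tilde h$ conditioned on this interval. Then $\pi_j\le1/2+\log(Cm)=O(\log G)$. Choose the scale so that $x=t$ and $y=1$. Theorem \ref{thm:exp}(b) gives $\min\F\le-(1-o(1))nt^2/4$. By \eqref{eq:low}, the optimizer has $x\sim t$ and $D=o(nt^2)$.

\emph{Step 2: the residual.} By Lemma \ref{lem:Q}, $Q=1-t+o(t)$ and $Q-Q_{1/2}=o(t^2)$. Evaluating the objective of $Q_{1/2}$ at the optimal $\mu$ in \eqref{eq:Q} shows that
\[
\|Wb\|^2\le N(\mu)\le2(Q-Q_{1/2})\|Y\|^2=o(t^2)\|Y\|^2 .
\]
Let $r=Y-Xb$. Stationarity of \eqref{eq:Q} under rescaling of $\mu$ gives $\langle Y,r\rangle=Q\|Y\|^2$. Together with $y=1$, this yields
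\begin{equation}\label{eq:res}
X_j^\top r=Q\|Y\|g_j-W_j^\top Wb,\qquad n\tilde\sigma^2=(1+o(t))Q\|Y\|^2 .
\end{equation}

\emph{Step 3: exceptional groups.} Fix a small $\eta>0$. The groups with $a_j>\eta t$ have $\sum\gamma_j\le D/(m\eta^2t^2)=o(n/m)$. Let $E$ be the set of groups with $\|W_j^\top Wb\|>\eta t\sqrt m\,\|Y\|$. By Lemma \ref{lem:event}(a),
\[
|E|\,\eta^2t^2m\|Y\|^2\le\|X_E\|^2\|Wb\|^2\le o(t^2)(n+m|E|)\|Y\|^2 .
\]
So $|E|=o(n/m)$.

\emph{Step 4: the other groups.} Let $j$ be neither type of exception, with $t_j\le ct$ and $\gamma_j>0$. Put $r_j=r+X_jb_j$. By \eqref{eq:cavi}, $\|X_j^\top X_jb_j\|\le2a_j\|X_j^\top r_j\|$. With \eqref{eq:res},
\[
\frac{\|X_j^\top r_j\|^2}{nm\tilde\sigma^2}\le Q(1+T_j)+C\eta t+o(t)\le1-(1-c)t+C\eta t+o(t).
\]
Using $(A_j+I/u_j)^{-1}\preceq u_jI$ and $\log\det(I+u_jA_j)\ge u_j\tr A_j-u_j^2\tr(A_j^2)/2$, the log Bayes factor in \eqref{eq:cavi} satisfies
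\[
\ell_j\le\frac{mu_j}2\Big\{\frac{\|X_j^\top r_j\|^2}{nm\tilde\sigma^2}-1+\frac{C\epsilon}{\sqrt n}+u_j\Big\}\le0
\]
when $\eta$ is small enough. Hence $\gamma_j\le w$, which proves the displayed claim of the theorem.

Finally, the hypothesis implies $n/m=o(s)$. If $w>2s/G$, then $\FP>s$. Otherwise the relevant groups with $t_j\le ct$ have total inclusion probability at most $sw+o(n/m)=o(s)$. \qed

\section{Methodological Details}\label{app:meth}

\emph{Derivation of \eqref{eq:F}.} Averaging the Gaussian divergence over $q_j$ gives
\[
\KL\big(N(\mu_j,\Sigma_j)q_j\,\|\,N(0,\alpha_j^{-2}I)\tilde h\big)=\KL\big(N(\mu_j,\Sigma_j)\,\|\,N(0,\tau_j^2I)\big)+\pi_j,
\]
and $\pi_j\ge0$ by Jensen's inequality. Let
\[
V=\E_q\|Y-X\theta\|^2=\|Y-Xb\|^2+\sum_j\gamma_j(1-\gamma_j)\|X_j\mu_j\|^2+n\sum_j\gamma_j\tr(A_j\Sigma_j).
\]
Optimizing $q(\sigma^2)$ contributes $\frac{n'}2\log(V+2\beta_0)$ to the negative ELBO, up to a constant. Up to another constant, the negative ELBO is then the minimum over $\tilde\sigma^2$ of
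\begin{equation}\label{eq:full}
\frac{n'}2\log\tilde\sigma^2+\frac{V+2\beta_0}{2\tilde\sigma^2}+\sum_j\gamma_j\Big\{\KL\big(N(\mu_j,\Sigma_j)\|N(0,\tau_j^2I)\big)+\pi_j\Big\}+K(\gamma,w).
\end{equation}
The minimum is attained at $\tilde\sigma^2=(V+2\beta_0)/n'$, the working variance of \citet{LGL}. Minimizing \eqref{eq:full} over $\Sigma_j$ gives the term $\frac12\gamma_j\log\det(I+u_jA_j)$, and minimizing over $\mu$ gives $Q\|Y\|^2/(2\tilde\sigma^2)$. Substituting the definition of $y$ and subtracting a constant that depends only on $Y$, $n$, $\alpha_0$ and $\beta_0$ yields \eqref{eq:F}.

\medskip
\emph{Coordinate updates.} Fix everything in \eqref{eq:full} except $(\mu_j,\Sigma_j,\gamma_j)$, and let $r_j=Y-\sum_{i\ne j}X_ib_i$. The minimizer satisfies
\begin{equation}\label{eq:cavi}
\begin{gathered}
\mu_j=\frac1n(A_j+I/u_j)^{-1}X_j^\top r_j,\qquad \mathrm{logit}\,\gamma_j=\mathrm{logit}\,w+\ell_j-\pi_j,\\
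\ell_j=\frac{r_j^\top X_j(A_j+I/u_j)^{-1}X_j^\top r_j}{2n\tilde\sigma^2}-\frac12\log\det(I+u_jA_j).
\end{gathered}
\end{equation}
These are the coordinate ascent updates of \citet{LGL}, and they hold at every maximizer of the ELBO.

\end{document}
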